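# Action Theory Contraction: Counter-Examples and a Short Correctness Proof for Repaired Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Varzinczak's *Action Theory Evolution* says that, on modular action theories, three algorithms for contracting laws agree with a minimal-change semantics on Kripke models. We first show that this theorem is false as stated, and that no choice of algorithms makes it true. We then keep the semantics, repair two of the algorithms, and give a short proof of a corrected theorem. Over a finite language, when an entailed law is contracted from a modular theory, the repaired operators yield exactly the laws that survive semantic contraction. Finally, we obtain agreement on models and on arbitrary modal formulas when the semantics is applied to the models containing every state allowed by the static laws. For effect laws this last result needs one extra formula, which action laws cannot in general replace.

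## 1 Introduction

Take an agent with two beliefs about the coffee machine of [6]: with a token she can buy, and buying uses up the token. One day the machine refuses her token, and she gives up the first belief.

Semantically, she takes one of her models and deletes the *buy*-arrows leaving a state where she has a token. The state without a token, to which such an arrow led, is still there. Syntactically, she weakens her executability law. The weakened theory has a model with a single state, in which she holds a token and can do nothing. No deletion of arrows from an old model produces this one.

This example already contradicts the main theorem of [6], which consists of Theorems 5.2 and 5.3 and Corollary 5.1 of that paper. For a modular theory $T$ and a law $\Phi$, they claim the following. Here an *output* is a theory returned by the algorithms, and an *outcome* is a set of models returned by the semantics.

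- **(A)** Each outcome of contracting $\Phi$ from a set of models of $T$ consists of models of a single output.
- **(B)** Each model of an output belongs to such an outcome.
- **(C)** An output entails a formula if and only if that formula holds in all members of the outcomes.

All three claims are false, so the theorem cannot be proved at its stated strength. We prove a corrected version, for finite languages, modular $T$ and $T\models\Phi$. It covers all three kinds of law and leaves the semantics as it is. We keep the algorithm for executability laws, add one law per action to the algorithm for static laws, and replace the algorithm for effect laws.

Theorem 1 gives (A) for the set of all models of $T$, and shows that corresponding outputs and outcomes validate the same laws. Theorem 2 and Corollary 1 recover (B) and (C) for the models that contain all permitted states, using one auxiliary formula in the case of effect laws.

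The proof rests on one observation. A law only forbids certain worlds, arrows or dead ends. A minimal contraction of a model introduces one forbidden item, and the corresponding contraction of the theory permits that item. Correctness then becomes an equality between two sets.

Sections 2 and 3 give the logic and the semantics, and Section 4 the operators. Section 5 contains the counter-examples and the corrected theorems, whose proofs are in the appendices. Sections 6–8 discuss earlier work and the scope of the results.

## 2 Logical Preliminaries

### 2.1 Action Theories

Fix finite sets of atoms and actions. A *valuation* is a maximal consistent set of literals. Inside a formula it stands for the conjunction of those literals. We write $w\Vdash\varphi$ if the valuation $w$ satisfies the Boolean formula $\varphi$.

A *model* $M=\langle W,R\rangle$ has a set $W$ of valuations, its *worlds*, and a relation $R_a\subseteq W\times W$ for each action $a$. We allow $W=\emptyset$, only so as to cover inconsistent theories. The modalities $[a]$ and $\langle a\rangle$ have their usual meaning. We write $M\models\Psi$ if $\Psi$ is true at every world of $M$, and $T\models\Psi$ if every model of $T$ satisfies $\Psi$.

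For Boolean $\varphi$ and $\psi$, a *law* is a *static law* $\varphi$, an *effect law* $\varphi\to[a]\psi$, or an *executability law* $\varphi\to\langle a\rangle\top$. An *action theory* $T$ is a finite set of laws. We write $S$ for its static laws and $V$ for the set of valuations satisfying $S$. The theory is *modular* [3] if each of its Boolean consequences follows from $S$.

A model of $T$ is *full* if its set of worlds is $V$. The sets of all models and of all full models of $T$ are $\mathrm{Mod}(T)$ and $\mathrm{Full}(T)$. A theory with a full model is modular, because its Boolean consequences hold throughout $V$.

### 2.2 Features

**Definition 1.** The *features* of a model $M=\langle W,R\rangle$ are

- its *worlds* $w\in W$;
- its *arrows* $(w,a,w')$, where $(w,w')\in R_a$;
- its *dead ends* $(w,a)$, where $w\in W$ has no $a$-successor.

They form the set $\mathrm{ft}(M)$. For a set $\mathcal M$ of models, $\mathrm{ft}(\mathcal M)=\bigcup_{M\in\mathcal M}\mathrm{ft}(M)$.

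The law $\varphi$ *forbids* the worlds falsifying $\varphi$. The law $\varphi\to[a]\psi$ forbids the arrows $(w,a,w')$ with $w\Vdash\varphi$ and $w'\nVdash\psi$. The law $\varphi\to\langle a\rangle\top$ forbids the dead ends $(w,a)$ with $w\Vdash\varphi$. By the truth conditions, for every law $\Psi$,

$$M\models\Psi\iff\Psi\text{ forbids no feature of }M.\tag{1}$$

Let $P(T)$ be the set of *permitted* features: those that involve only valuations in $V$ and are forbidden by no law of $T$. Then

$$M\models T\iff \mathrm{ft}(M)\subseteq P(T).\tag{2}$$

The *big model* $B$ of $T$ consists of all permitted worlds and arrows. We write $B_a(u)$ for the set of $a$-successors of $u$ in $B$.

### 2.3 Prime Subvaluations

An atom is *essential* to a Boolean formula $\chi$ if it occurs in every formula equivalent to $\chi$. Given a set $W$ of valuations, consider the consistent sets $s$ of literals over the essential atoms of $\chi$ such that every $w\in W$ with $s\subseteq w$ satisfies $\chi$. The inclusion-minimal ones form $\mathrm{base}(\chi,W)$.

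A literal $\ell$ of a valuation $v$ is *supported by $\chi$ modulo $W$* if $\ell\in s\subseteq v$ for some $s\in\mathrm{base}(\chi,W)$.

## 3 Semantics of Contraction

### 3.1 Contraction of Models

We restate the definitions of [6, Section 3]. Let $M=\langle W,R\rangle\in\mathcal M$ and $u,v\in W$. Let $N$ be the set of all $a$-successors of $u$ in members of $\mathcal M$. Then $v$ is a *relevant target* of $u$ for $\varphi\to[a]\psi$ if $u\Vdash\varphi$, $v\nVdash\psi$, and every $\ell\in v$ not supported by $\neg\psi$ modulo $W$ satisfies:

- **(R1)** if $\ell\in u$, then $\ell$ belongs to some member of $N$;
- **(R2)** if $\ell\notin u$, then $\ell$ is supported modulo $W$ by some Boolean formula true throughout $N$.

The *candidates* for contracting $\Phi$ from $M$ are the models that falsify $\Phi$ and arise from $M$

- by deleting arrows leaving $\varphi$-worlds, if $\Phi$ is $\varphi\to\langle a\rangle\top$;
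- by adding arrows from worlds to their relevant targets, if $\Phi$ is an effect law;
- by adding worlds and no arrows, if $\Phi$ is static.

The set $\mathrm{contract}(M,\Phi)$ consists of the candidates whose set of deleted or added items is minimal under inclusion. This is minimality for the closeness order of [6], read lexicographically as specified in [7, Section 2.4]. The *outcomes* of contracting $\Phi$ from $\mathcal M$ are the sets

$$\mathcal M\cup\{M'\},\qquad M\in\mathcal M,\quad M'\in\mathrm{contract}(M,\Phi).$$

### 3.2 Minimal Contractions

**Definition 2.** Let $M\in\mathcal M$ satisfy $\Phi$, and let $e$ be a feature forbidden by $\Phi$. The table defines when $e$ is *applicable* to $M$, and the resulting model $M^e$.

| $e$ | applicable | $M^e$ is obtained by |
|---|---|---|
| dead end $(u,a)$ | if $u\in W$ | deleting all $a$-arrows leaving $u$ |
| arrow $(u,a,v)$ | if $u,v\in W$ and $v$ is a relevant target of $u$ | adding this arrow |
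| world $u$ | always | adding $u$, with no arrows |

Put $\bar e=\{e\}$ in the first two cases. In the third, let $\bar e$ consist of $u$ and the dead ends $(u,b)$ for all actions $b$. In each case

$$\bar e\ \subseteq\ \mathrm{ft}(M^e)\ \subseteq\ \mathrm{ft}(M)\cup\bar e.\tag{3}$$

**Lemma 1.** *If $M\models\Phi$, then $\mathrm{contract}(M,\Phi)=\{M^e: e\text{ is applicable to }M\}$.*

**Proof.** Each such $M^e$ is a candidate. By (1), any candidate has a forbidden feature $e$, which $M$ lacks. This $e$ is applicable, and the candidate must have made all the changes that produce $M^e$. Finally, distinct $e$ give nonempty, disjoint sets of changes, so each $M^e$ is minimal. ∎

## 4 Syntactic Operators

Throughout this section $T$ is modular and $T\models\Phi$. Each of our operators *selects* some features $e$ forbidden by $\Phi$, and outputs one theory $T^e$ for each. We also recall the algorithms of [6]. The terms written $\pi\wedge\varphi_A$ there range over the valuations $u\in V$ that satisfy $\varphi$.

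### 4.1 Executability Laws

For $\Phi=\varphi\to\langle a\rangle\top$, select all $e=(u,a)$ with $u\in V$ and $u\Vdash\varphi$. To form $T^e$, replace every law $\alpha\to\langle a\rangle\top$ of $T$ by
$$(\alpha\wedge\neg u)\to\langle a\rangle\top.$$
This is Algorithm 1 of [6].

### 4.2 Effect Laws

Let $\Phi=\varphi\to[a]\psi$. Algorithm 2 of [6] forms the union $E^-$ of the minimal sets of effect laws for $a$ in $T$ that, together with $S$, entail $\Phi$. It has one output for each $u\in V$ satisfying $\varphi$ and each prime implicant $\pi$ of $S\wedge\neg\psi$, built in two steps:

1. Replace each $\alpha\to[a]\beta$ in $E^-$ by $(\alpha\wedge\neg u)\to[a]\beta$ and $(\alpha\wedge u)\to[a](\beta\vee\pi)$.
2. Add $u\to[a](\psi\vee\ell)$ for each $\ell\in u$ consistent with $S\wedge\pi$ such that $\ell\in\pi$ or $T\not\models u\to[a]\neg\ell$.

Our operator permits a single arrow instead. For $e=(u,a,v)$, form $T^e$ by replacing *every* law $\alpha\to[a]\beta$ of $T$ by
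$$(\alpha\wedge\neg u)\to[a]\beta\qquad\text{and}\qquad(\alpha\wedge u)\to[a](\beta\vee v).$$

Relevance depends on the worlds of a model, so the selection has two versions. In the version for $\mathrm{Full}(T)$, the only *admissible* set is $V$. In the version for $\mathrm{Mod}(T)$, a set $W\subseteq V$ is admissible if the restriction of $B$ to $W$ satisfies $T$.

Select $(u,a,v)$ if $u\Vdash\varphi$, $v\nVdash\psi$, and there is an admissible $W$ containing $u$ and $v$ such that every $\ell\in v$ not supported by $\neg\psi$ modulo $W$ satisfies:

- **(S1)** if $\ell\in u$, then $\ell$ belongs to some member of $B_a(u)$;
- **(S2)** if $\ell\notin u$, then $\neg\ell$ belongs to some member of $W\setminus B_a(u)$.

These are finite propositional tests.

### 4.3 Static Laws

For $\Phi=\varphi$, select all valuations $e=u$ falsifying $\varphi$. Form $T^e$ as follows:

1. Replace $S$ by $\{(\bigwedge S)\vee u\}$.
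2. For every action $b$, replace each $\alpha\to\langle b\rangle\top$ by $(\alpha\wedge\varphi)\to\langle b\rangle\top$, and add $\neg\varphi\to[b]\bot$.
3. For every action $b$, add $\top\to[b]\varphi$.

Steps 1 and 2 are Algorithm 3 of [6], with the minimal classical contraction assumed in Appendix A of that paper. Step 3 is the repair.

### 4.4 What the Outputs Permit

**Lemma 2.** *If $T$ is modular, $T\models\Phi$ and $e$ is selected, then $P(T^e)=P(T)\cup\bar e$.*

**Proof.** If $e$ is a dead end or an arrow, $V$ is unchanged. The replacement of each law forbids exactly what that law forbade, except for $e$.

If $e$ is a world $u$, the permitted worlds become $V\cup\{u\}$. By modularity, $u$ is the only one of them falsifying $\varphi$. Hence the features over $V$ keep their status, all arrows from or to $u$ are forbidden, and all dead ends at $u$ are permitted. ∎

## 5 Correctness of the Operators

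### 5.1 Counter-Examples

Each example has one action $a$ and only the atoms shown. Each theory $T$ has a full model and is therefore modular. When $p$ is the only atom, we write $1=\{p\}$ and $0=\{\neg p\}$.

The first two results apply to every possible algorithm. They remain valid if (A) is required only for $\mathrm{Mod}(T)$, or only for $\mathrm{Full}(T)$.

**Proposition 1.** *No operator whose outputs are sets of modal formulas satisfies both (A) and (B).*

**Proof.** Let $T=\{p\to\langle a\rangle\top,\ p\to[a]\neg p\}$ and $\Phi=p\to\langle a\rangle\top$. The model with worlds $0,1$ and the single arrow $(1,a,0)$ is a full model of $T$. Contracting $\Phi$ turns it into $\langle\{0,1\},\emptyset\rangle$, which by (A) satisfies some output $T'$. Removing the isolated world $0$ changes no truth value at $1$, so $\langle\{1\},\emptyset\rangle\models T'$.

Contraction of $\Phi$ preserves sets of worlds. No model of $T$ has $1$ as its only world, since $1$ needs a $\neg p$-successor. So $\langle\{1\},\emptyset\rangle$ lies in no outcome, and (B) fails. ∎

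In particular Algorithm 1 violates (B), since $\langle\{1\},\emptyset\rangle$ satisfies its output.

**Proposition 2.** *An operator that outputs action theories and satisfies (A) violates (C). It also violates (B) restricted to full models of the outputs.*

**Proof.** Let $T=\{\top\to\langle a\rangle\top,\ \top\to[a]p\}$ and $\Phi=p\to[a]p$. All models of $T$ satisfy $\langle a\rangle p$. Contraction of $\Phi$ only adds arrows, so all members of all outcomes satisfy $\langle a\rangle p$.

The big model has the arrows $(0,a,1)$ and $(1,a,1)$, and satisfies $T$. The arrow $e=(1,a,0)$ is applicable to it, because $\{\neg p\}\in\mathrm{base}(\neg p,\{0,1\})$. By (A), $B^e$ satisfies some output $T'$. Deleting $(1,a,1)$ from $B^e$ creates no new feature. By (2) the result is a full model of $T'$, and it falsifies $\langle a\rangle p$ at $1$. ∎

Here Algorithm 2 has one output, equivalent to $\{\top\to\langle a\rangle\top,\ \neg p\to[a]p\}$. The last model of the proof satisfies it, so (C) fails for the original algorithms too.

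The next examples show that Algorithms 2 and 3 disagree with the semantics even about laws.

**Example 1 (Algorithm 2 violates (A)).** Let $T=\{\top\to[a]p,\ p\to[a]p\}$ and $\Phi=\top\to[a]p$. Then $E^-=\{\Phi\}$, so every output retains $p\to[a]p$. But the arrow $(1,a,0)$ is applicable to the model $\langle\{0,1\},\emptyset\rangle$ of $T$. Adding it gives a member of an outcome that satisfies no output.

**Example 2 (Algorithm 2 loses a law).** Let $T=\{\top\to[a](p\wedge q)\}$, $u=\{p,\neg q\}$ and $\Phi=u\to[a]p$. Step 2 adds nothing, and the only output is equivalent to
$$\{\neg u\to[a](p\wedge q),\quad u\to[a]((p\wedge q)\vee\neg p)\}.$$
It has a full model with an arrow from $u$ to $\{\neg p,\neg q\}$. Yet no relevant target of $u$ contains $\neg q$: the atom $q$ is not essential to $\neg p$, and (R1) fails. So $\top\to[a]q$ holds in all outcomes but does not follow from the output.

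**Example 3 (Algorithm 3 loses a law).** Let $T=\{p\}$ and $\Phi=p$. The output is equivalent to $\{\neg p\to[a]\bot\}$, which has a full model with the arrow $(1,a,0)$. The semantics adds no arrows, so $\top\to[a]p$ holds in all outcomes.

### 5.2 Modular Theories

Modularity ensures that every permitted feature actually occurs.

**Lemma 3.** *If $T$ is modular, then $B\models T$ and $\mathrm{ft}(\mathrm{Full}(T))=\mathrm{ft}(\mathrm{Mod}(T))=P(T)$.*

**Proof.** Let $(w,a)$ be a dead end of $B$. Since $S\not\models\neg w$, modularity gives a model of $T$ containing $w$. All its arrows are arrows of $B$, so $(w,a)$ is one of its dead ends, and is therefore permitted. Hence $B\models T$ by (2).

Every permitted world and arrow occurs in $B$. A permitted dead end $(w,a)$ occurs in the full model of $T$ obtained from $B$ by deleting the $a$-arrows leaving $w$. Thus $P(T)\subseteq\mathrm{ft}(\mathrm{Full}(T))$. Also $\mathrm{ft}(\mathrm{Full}(T))\subseteq\mathrm{ft}(\mathrm{Mod}(T))\subseteq P(T)$ by (2). ∎

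### 5.3 Correctness Under Modularity

From now on the outputs are the theories $T^e$ of Section 4, in the version that belongs to $\mathcal M$. An output $T'$ *matches* an outcome $\mathcal M'$ if $P(T')=\mathrm{ft}(\mathcal M')$.

**Theorem 1.** *Let $T$ be modular, let $\Phi$ be a law with $T\models\Phi$, and let $\mathcal M$ be $\mathrm{Mod}(T)$ or $\mathrm{Full}(T)$. Every outcome is matched by an output, and every output matches an outcome. If $T'$ matches $\mathcal M'$, then:*

1. *every member of $\mathcal M'$ is a model of $T'$;*
2. *every feature of a model of $T'$ occurs in a member of $\mathcal M'$;*
3. *a law follows from $T'$ if and only if it holds in every member of $\mathcal M'$;*
4. *$T'$ is modular.*

**Proof.** See Appendix A. ∎

By Proposition 1, item 2 cannot be strengthened to (B). By Proposition 2, item 3 cannot be extended to arbitrary formulas.

Proposition 2 exploits the fact that laws cannot require an old arrow to remain beside the new one. A single formula can. If $\Phi=\varphi\to[a]\psi$, $e=(u,a,v)$ and $(u,a)\notin P(T)$, put
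$$\gamma_e\;=\;u\to\langle a\rangle\psi.$$
In all other cases, including all static and executability laws, put $\gamma_e=\top$.

**Theorem 2.** *Let $T$ be modular, let $\Phi$ be a law with $T\models\Phi$, let $\mathcal M=\mathrm{Full}(T)$, and let $e$ be selected. Every member of every outcome satisfies $\gamma_e$. Conversely, every full model of $T^e$ that satisfies $\gamma_e$ belongs to an outcome.*

**Proof.** See Appendix B. ∎

**Corollary 1.** *Let $T$ be modular, let $\Phi$ be a law with $T\models\Phi$, and let $\mathcal M=\mathrm{Full}(T)$. A modal formula $\Psi$ holds in all members of all outcomes if and only if $T^e\cup\{\gamma_e\}\models\Psi$ for every selected $e$.*

**Proof.** ($\Leftarrow$) Each member of an outcome satisfies some $T^e$ by Theorem 1, and satisfies $\gamma_e$ by Theorem 2.

($\Rightarrow$) Let $M\models T^e\cup\{\gamma_e\}$. The big model $B'$ of $T^e$ satisfies $T^e$, by Theorem 1(4) and Lemma 3. Form $M^+$ by adding to $M$ each missing world of $B'$, with all arrows leaving it in $B'$. Every feature of $M^+$ is a feature of $M$ or of $B'$, so $M^+$ is a full model of $T^e$. The old worlds keep their successors, so by induction on formulas they keep all their truth values.

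Moreover $M^+\models\gamma_e$. This needs checking only if $\gamma_e\neq\top$ and $u$ is a new world. In that case $u$ receives all the arrows it has in $B$, and $B\models\gamma_e$ by Theorem 2. Hence $M^+$ belongs to an outcome, again by Theorem 2. So $M^+\models\Psi$, and therefore $M\models\Psi$. ∎

## 6 Related Work

The framework, the semantics and the original algorithms are due to Varzinczak [6], who builds on the contraction method of Herzig, Perrussel and Varzinczak [4]. Modularity comes from Herzig and Varzinczak [3]. We use no result of these papers, but several ingredients have counterparts in [6]. That $B\models T$ for modular $T$ is part of its Theorem 5.1, and preservation of modularity is its Lemma B.1. The extension to a full model resembles its Lemmas B.2 and B.3, and its Appendix A contains minimality arguments like our Lemma 1. Those appendices check each family of rewritten laws against modified models. Here the comparison of feature sets replaces that work and treats both directions at once.

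The journal version [7] has corresponding correctness claims (Theorems 6.2 and 6.3 and Corollary 6.1). It has the same semantics for executability laws, which is all that Proposition 1 uses. Our other counter-examples were checked against [6] only. We know of no substantially different argument for these claims, and of no earlier report of their failure.

Zhang and Ding [8] also decompose the update of a Kripke model into elementary changes to states and transitions. Guimarães, Ozaki and Ribeiro [2] study changes that lead to sets of models with no finite axiomatization, and pass to a closest representable set. Theorem 1(3) is in that spirit, as are the Horn upper bounds of Selman and Kautz [5]: an output is the strongest action theory true in its outcome. Proposition 1 and Corollary 1 use the standard invariance of modal truth under generated submodels [1].

## 7 Comments

### 7.1 Laws That Are Not Entailed

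If $T\not\models\Phi$, the algorithms of [6] return $T$, but the semantics may still add models. Take $T=\{p\to\langle a\rangle\top\}$ and $\Phi=\top\to\langle a\rangle\top$. In the model with worlds $0,1$ and a loop at each, deleting the loop at $1$ is a minimal contraction, and it falsifies $T$. This is a further failure of (A).

The discussion in [6, Section 6.2] suggests that the only intended outcome is $\mathcal M$ itself when $\Phi$ already fails in a member of $\mathcal M$. Under that convention, Theorem 1 also holds for $T\not\models\Phi$, with the single output $T$. Indeed, Lemma 3 and (1) show that $\Phi$ fails in a member of $\mathcal M$, and Lemma 3 says that $T$ matches $\mathcal M$.

### 7.2 Arbitrary Sets of Models

Let $\Phi$ be a static or executability law entailed by a modular $T$. Then (A) holds for *every* set $\mathcal M$ of models of $T$. Any feature $e$ applicable to $M\in\mathcal M$ is selected, and (2), (3) and Lemma 2 give $\mathrm{ft}(\mathcal M\cup\{M^e\})\subseteq P(T^e)$. This also proves (A) in these cases for the original Algorithms 1 and 3, whose outputs are subsets of ours.

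## 8 Concluding Remarks

Modularity does not make the contraction algorithms of [6] agree with their semantics, and no algorithm achieves the agreement claimed there. For an entailed law of a modular theory, the repaired operators agree with the semantics on all laws. Over full models, and with the formulas $\gamma_e$, they agree with it on all modal formulas. Like the original algorithms they enumerate valuations, and we make no claim about efficiency.

## A Proof of Theorem 1

**Lemma 4.** *Under the hypotheses of Theorem 1, a feature is selected if and only if it is applicable to some member of $\mathcal M$. If $\mathcal M=\mathrm{Full}(T)$, it is then applicable to every member.*

**Proof.** By Lemma 3, $B\in\mathcal M$, and $B$ contains all worlds and arrows of all members of $\mathcal M$. This settles dead ends and worlds.

For arrows, first note that the admissible sets are exactly the sets of worlds of members of $\mathcal M$. For $\mathrm{Full}(T)$ this is clear. For $\mathrm{Mod}(T)$, an admissible set carries a model of $T$ by definition. Conversely, if $\langle W,R\rangle\models T$, every dead end of the restriction of $B$ to $W$ is a dead end of $\langle W,R\rangle$, so that restriction satisfies $T$.

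Next, $N=B_a(u)$, so (R1) is (S1). It remains to show that (R2) and (S2) are equivalent for $\ell\in v\setminus u$.

Suppose $\ell\in s\subseteq v$, where $s\in\mathrm{base}(\chi,W)$ and $\chi$ is true throughout $N$. By minimality of $s$, some $x\in W$ contains $s\setminus\{\ell\}$ and falsifies $\chi$. Then $x\notin N$. Also $\neg\ell\in x$, since otherwise $s\subseteq x$.

Conversely, suppose $\neg\ell\in x\in W\setminus N$. The formula $\neg x$ is true throughout $N$, and every atom is essential to it. It follows from $\ell$ and fails at $x\in W$. Hence $\{\ell\}\in\mathrm{base}(\neg x,W)$, and $\neg x$ supports $\ell$. ∎

**Proof of Theorem 1.** By Lemma 1, the outcomes are the sets $\mathcal M\cup\{M^e\}$ with $e$ applicable to $M\in\mathcal M$. By Lemma 4, the outputs are the theories $T^e$ for the same features $e$. By (3), Lemma 3 and Lemma 2, in this order,

$$\mathrm{ft}(\mathcal M\cup\{M^e\})\;=\;\mathrm{ft}(\mathcal M)\cup\bar e\;=\;P(T)\cup\bar e\;=\;P(T^e).$$

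This proves both matching claims.

Now let $T'$ match $\mathcal M'$. Items 1 and 2 follow from (2). Together they show that $\mathrm{Mod}(T')$ and $\mathcal M'$ have the same features, so item 3 follows from (1). For item 4, a Boolean consequence of $T'$ holds at all worlds occurring in $\mathcal M'$. These are the worlds in $P(T')$, that is, all valuations satisfying the static laws of $T'$. ∎

## B Proof of Theorem 2

For the first claim we may assume $\gamma_e=u\to\langle a\rangle\psi$. The dead end $(u,a)$ is not permitted by $T$, so $u$ has an $a$-successor in every full model of $T$. That successor satisfies $\psi$, because $T\models\Phi$ and $u\Vdash\varphi$. Adding arrows preserves $\gamma_e$, so it holds in every member of every outcome.

For the converse, let $M'$ be a full model of $T^e$ satisfying $\gamma_e$. By (2) and Lemma 2, $\mathrm{ft}(M')\subseteq P(T)\cup\bar e$.

Suppose first that $e\notin\mathrm{ft}(M')$. As $M'$ is full, $e$ is not a world, so $\bar e=\{e\}$ and $M'\in\mathrm{Full}(T)$. Thus $M'$ belongs to the outcome $\mathcal M\cup\{B^e\}$.

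If $e\in\mathrm{ft}(M')$, form a model $M$ by undoing $e$.

- If $e$ is a world $u$, delete it. No arrow in $P(T)\cup\bar e$ touches $u$, so this creates no dead end.
- If $e$ is a dead end $(u,a)$, add the $a$-arrows from $u$ to $B_a(u)$. There is at least one, since $B\models\Phi$ and $u\Vdash\varphi$.
- If $e$ is an arrow $(u,a,v)$, delete it. The only feature this could create is $(u,a)$. Either that dead end is in $P(T)$, or $\gamma_e$ gives $u$ a $\psi$-successor, which differs from $v$ and remains.

In each case $M$ has worlds $V$, $\mathrm{ft}(M)\subseteq P(T)$, and $M^e=M'$. So $M\in\mathrm{Full}(T)$, and $e$ is applicable to $M$ by Lemma 4. By Lemma 1, $\mathcal M\cup\{M'\}$ is an outcome. ∎
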